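# A Short Proof of the Approximation Guarantee for Markov Chain Choice Models from Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

***Abstract*—Khetan and Oh fit a Markov chain choice model to pairwise comparisons and bound its multiplicative error when the data come from a mixture of multinomial logit models. Their upper and lower bounds have separate arguments, and the upper one uses Perron–Frobenius theory. We obtain both bounds at once from one application of Jensen's inequality and the fact that choice probabilities sum to one. The resulting bounds are sharper, and the eigenvector parameter and the restriction to large offer sets disappear. The proof also bypasses a spectral estimate in the original argument that can fail.**

***Index Terms*—Discrete Choice, Markov Chain Model, Mixed Logit, Pairwise Comparisons.**

## I. INTRODUCTION

A seller who decides which products to offer must predict what customers do when their favorite product is missing. In the *Markov chain choice model* of Blanchet, Gallego and Goyal [1], such a customer moves randomly between products until she finds an available one or leaves. Optimal assortments for this model can be computed in polynomial time. The model also approximates the Mixed MultiNomial Logit (MMNL) model, which in turn approximates general random utility models [2].

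**Learning from small offer sets.** The fitting rule of [1] uses offer sets that omit at most one product. Khetan and Oh [3] proposed a rule based on pairwise comparisons. They show that it is exact under the MultiNomial Logit (MNL) model. Their main theorem [3, Theorem III.2] bounds its multiplicative error under the MMNL model, and a revenue guarantee follows. In related work, Gupta and Hsu [4] identify the parameters from offer sets of sizes two and three, assuming that the data come from a Markov chain model.

**The earlier argument.** The only previous argument we know for the main theorem is the one in [3], which follows the pattern of [1]. For the lower bound, it counts the customers who substitute exactly once. For the upper bound, it passes to a second chain without self-loops and expands the choice probability in a matrix series. It then compares the arrival vector with a Perron eigenvector and estimates the top eigenvalue. Both halves rely on a comparison between transition and arrival probabilities [3, eq. (23)], which is stated without derivation.

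**Contributions.** We give a short, self-contained proof of this theorem in a stronger form (Theorem III.2). The idea is that the length of a customer's walk need not be estimated. The total demand displaced by the missing products is known exactly, so only its division among the available options matters. Each missing product divides its outflow almost evenly among those options, and hence so does the whole walk. No result of [3] is assumed.

The same viewpoint gives exactness under the MNL model (Theorem III.1), and the sharper bounds carry over to revenue (Theorem IV.1). Section V gives an instance in which the eigenvalue estimate of [3] is false, so the new proof also closes a gap.

## II. THE MARKOV CHAIN CHOICE MODEL

Let $\mathcal N=\{1,\dots,n\}$ be the products and $0$ the no-purchase option. For $S\subseteq\mathcal N$, write $S_+=S\cup\{0\}$ and $\bar S=\mathcal N\setminus S$. The model consists of an arrival distribution $\lambda$ and a transition matrix $\rho$ on $\mathcal N_+$. We write $\lambda(T)=\sum_{j\in T}\lambda_j$.

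When $S$ is offered, a customer starts at a state drawn from $\lambda$, moves according to $\rho$, and stops as soon as she is in $S_+$. The choice probability $\pi(i,S)$ is the probability that she stops at $i$. All chains below have $\rho_{j0}>0$ for every $j\in\mathcal N$. She therefore stops almost surely, and the expected number $v_j$ of time steps she spends at $j\in\bar S$ is finite.

For $i\in S_+$, let $x_i=\pi(i,S)-\lambda_i$. This is the probability that she starts in $\bar S$ and stops at $i$. It satisfies

$$
x_i=\sum_{j\in\bar S}v_j\,\rho_{ji}\,,\qquad\qquad \sum_{i\in S_+}x_i=\lambda(\bar S)\,. \tag{1}
$$

The first identity follows by summing over the time and the origin $j$ of her final move. It is the standard balance equation of the model [1], [5]. The second says that a customer who starts in $\bar S$ stops somewhere. We never need to compute or estimate the numbers $v_j\ge0$.

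## III. MAIN RESULTS

For distinct $i,j\in\mathcal N_+$, let $p_{ji}\in(0,1)$ be the probability that $i$ is preferred to $j$ in a comparison between the two, so that $p_{ij}+p_{ji}=1$. The rule of [3] makes transition probabilities proportional to the pairwise odds:

$$
\rho_{ji}=\gamma\,\frac{p_{ji}}{1-p_{ji}}\quad(i\neq j),\qquad\quad \rho_{jj}=1-\sum_{i\ne j}\rho_{ji}\,. \tag{2}
$$

Here $\gamma>0$ is any constant for which the diagonal is non-negative. If the arrival probabilities are unknown, the rule takes $\lambda_i\propto\sqrt{\nu_i}$, where $\nu$ is the stationary distribution of $\rho$. This distribution is unique because all off-diagonal entries of $\rho$ are positive.

### A. Exactness under the Multinomial Logit Model

An MNL model has positive weights $w_0,\dots,w_n$ summing to one. Its pairwise probabilities are $p_{ji}=w_i/(w_i+w_j)$, and its choice probabilities are $\pi_{\rm MNL}(i,S)=w_i/\sum_{a\in S_+}w_a$. The following is [3, Theorem III.1]. It is not used in the proof of the main theorem.

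**Theorem III.1.** *If the comparisons come from an MNL model and $\lambda_i\propto\sqrt{\nu_i}$, then $\pi(i,S)=\pi_{\rm MNL}(i,S)$ for all $S\subseteq\mathcal N$ and $i\in S_+$.*

*Proof.* For $i\neq j$ we have $\rho_{ji}=\gamma w_i/w_j$. As observed in [3], $w_j^2\rho_{ji}$ is symmetric in $i$ and $j$, so $\nu_j\propto w_j^2$ and $\lambda=w$. By (1),

$$
\pi(i,S)=w_i\Big(1+\gamma\sum_{j\in\bar S}v_j/w_j\Big).
$$

Thus $\pi(\cdot,S)$ is the probability distribution on $S_+$ proportional to $w$. □

### B. Approximation Bounds under the Mixed Multinomial Logit Model

An MMNL model has $K$ segments with probabilities $\theta_1,\dots,\theta_K$. Segment $k$ is an MNL model with positive weights $w_{0k},\dots,w_{nk}$ summing to one. Write $w_k(T)=\sum_{j\in T}w_{jk}$. As in [3, eqs. (15)–(17)], the chain is given the true arrival probabilities $\lambda_i=\pi_{\rm MMNL}(i,\mathcal N)$, and

$$
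\pi_{\rm MMNL}(i,S)=\sum_k\frac{\theta_k w_{ik}}{1-w_k(\bar S)}\,,\qquad
p_{ji}=\sum_k\frac{\theta_k w_{ik}}{w_{ik}+w_{jk}}\,,\qquad
\lambda_i=\sum_k\theta_k w_{ik}\,. \tag{3}
$$

The bounds involve the parameters

$$
\alpha(\bar S)=\max_k w_k(\bar S),\qquad \beta(\bar S)=\min_k w_k(\bar S),\qquad
\sigma=\min_{i,j\in\mathcal N_+,\;k}\frac{w_{ik}}{w_{jk}}\in(0,1].
$$

The main theorem of [3] places the ratio $\pi(i,S)/\pi_{\rm MMNL}(i,S)$ between

$$
\begin{aligned}
\psi_1(\bar S)&=(1-\alpha(\bar S))\big(1+\sigma^2\lambda(\bar S)\big),\\
\psi_2(\bar S)&=(1-\beta(\bar S))\Big(1+\frac{C\,\tau(\bar S)\,\lambda(\bar S)}{\sigma^2\max\{0,\,1-C\lambda(\bar S)\}}\Big),
\end{aligned}
$$

where $\psi_2=+\infty$ if the denominator vanishes. (The maximum is misprinted as a minimum in [3]. That would make the denominator zero throughout the range $\lambda(\bar S)\le1/C$ for which the bound is intended.)

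Here $C>1$ is a constant with $\max_i\lambda_i\le1-1/C$. To define $\tau$, let $\tilde\rho$ be $\rho$ with its diagonal set to zero and its rows renormalized. Then $\tau(\bar S)$ is the least $\kappa$ such that $u\le(\lambda_j)_{j\in\bar S}\le\kappa u$ for some non-negative top left eigenvector $u$ of the submatrix $\tilde\rho(\bar S,\bar S)$. We set $\tau(\emptyset)=1$. All we need about these two quantities is $C\ge1$ and $\tau(\bar S)\ge1$, which is immediate from the definitions.

Our bounds contain neither of them:

$$
\begin{aligned}
\phi_1(\bar S)&=(1-\alpha(\bar S))\Big(1+\sigma^{2}\,\frac{\lambda(\bar S)}{1-\lambda(\bar S)}\Big),\\
\phi_2(\bar S)&=(1-\beta(\bar S))\Big(1+\sigma^{-2}\,\frac{\lambda(\bar S)}{1-\lambda(\bar S)}\Big).
\end{aligned}
$$

Both are finite for every offer set, since $1-\lambda(\bar S)\ge\lambda_0>0$.

**Theorem III.2.** *For the chain defined by (2) and (3), every $S\subseteq\mathcal N$ and every $i\in S_+$,*

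$$
\psi_1(\bar S)\;\le\;\phi_1(\bar S)\;\le\;\frac{\pi(i,S)}{\pi_{\rm MMNL}(i,S)}\;\le\;\phi_2(\bar S)\;\le\;\psi_2(\bar S)\,. \tag{4}
$$

The first step of the proof adapts a fact familiar in biostatistics: averaging over a heterogeneous population moves a common odds ratio toward one (see, e.g., [6], [7]). The closing comparison through $\alpha$ and $\beta$ is the one used in [3].

*Proof.* **Comparing two transitions.** We claim that

$$
\rho_{ji}\ge\sigma\rho_{ja}\qquad\text{for all } j\in\bar S \text{ and } i,a\in S_+. \tag{5}
$$

The map $f(t)=\sigma t/(1-t+\sigma t)$ multiplies the odds $t/(1-t)$ by $\sigma$. It is convex on $[0,1]$, since $f'(t)=\sigma/(1-(1-\sigma)t)^2$ is non-decreasing. By $w_{ik}\ge\sigma w_{ak}$ and Jensen's inequality,

$$
p_{ji}\;\ge\;\sum_k\theta_k\,\frac{\sigma w_{ak}}{\sigma w_{ak}+w_{jk}}
\;=\;\sum_k\theta_k\, f\Big(\frac{w_{ak}}{w_{ak}+w_{jk}}\Big)\;\ge\; f(p_{ja})\,.
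$$

Taking the odds of both ends and multiplying by $\gamma$ gives (5).

**Dividing the displaced demand.** Let $i,a\in S_+$. Then $x_i\ge\sigma x_a$ by (1) and (5), and $\lambda_a\ge\sigma\lambda_i$ by (3). Multiplying these inequalities, and doing the same with $i$ and $a$ exchanged, we get

$$
\sigma^2\lambda_i\,x_a\;\le\;\lambda_a\,x_i\;\le\;\sigma^{-2}\lambda_i\,x_a\,.
$$

Now sum over $a\in S_+$. The $x_a$ add up to $\lambda(\bar S)$ and the $\lambda_a$ add up to $1-\lambda(\bar S)$. Since $\pi(i,S)=\lambda_i+x_i$, this gives

$$
1+\sigma^{2}\frac{\lambda(\bar S)}{1-\lambda(\bar S)}\;\le\;\frac{\pi(i,S)}{\lambda_i}\;\le\;1+\sigma^{-2}\frac{\lambda(\bar S)}{1-\lambda(\bar S)}\,. \tag{6}
$$

Every denominator $1-w_k(\bar S)$ in (3) lies between $1-\alpha(\bar S)$ and $1-\beta(\bar S)$, so

$$
1-\alpha(\bar S)\;\le\;\frac{\lambda_i}{\pi_{\rm MMNL}(i,S)}\;\le\;1-\beta(\bar S)\,. \tag{7}
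$$

The product of (6) and (7) is the inner pair of inequalities in (4). The outer pair holds because $1-\lambda(\bar S)\le1$ and $C,\tau(\bar S)\ge1$. □

## IV. ASSORTMENT OPTIMIZATION

Let $r_i\ge0$ be the revenue from product $i$. Write $R(S)=\sum_{i\in S}r_i\,\pi(i,S)$ for the predicted revenue and $R_{\rm MMNL}(S)=\sum_{i\in S}r_i\,\pi_{\rm MMNL}(i,S)$ for the true revenue. Let $S^*$ and $S^*_{\rm MMNL}$ be their respective maximizers. The deduction in [3] applies unchanged to the new bounds.

**Theorem IV.1.** *In the setting of Theorem III.2,*

$$
R_{\rm MMNL}(S^*)\;\ge\;\frac{\phi_1(\bar S^*_{\rm MMNL})}{\phi_2(\bar S^*)}\;R_{\rm MMNL}(S^*_{\rm MMNL})\,.
$$

*Proof.* By (4) and the optimality of $S^*$,

$$
\phi_2(\bar S^*)\,R_{\rm MMNL}(S^*)\;\ge\; R(S^*)\;\ge\; R(S^*_{\rm MMNL})\;\ge\;\phi_1(\bar S^*_{\rm MMNL})\,R_{\rm MMNL}(S^*_{\rm MMNL})\,.\qquad\square
$$

Replacing $\phi_1,\phi_2$ by $\psi_1,\psi_2$ recovers [3, Theorem IV.2]. The factor there is zero once $\lambda(\bar S^*)\ge1/C$, whereas the factor above is always positive.

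## V. A NUMERICAL EXAMPLE

This section concerns the earlier argument and is not needed for the results above. The upper bound in [3] is completed by the estimate $\omega\le C\lambda(\bar S)$, where $\omega$ is the top eigenvalue of $\tilde\rho(\bar S,\bar S)$. Its derivation drops a factor $\sigma^{-2}$ at [3, eq. (40)], and the estimate itself can fail.

Take $n=19$, $S=\{1,2,3\}$ and two equally likely segments, with the following weights.

| | each of the 4 states in $S_+$ | each of the 16 states in $\bar S$ |
|---|---|---|
| segment 1 | $1/8$ | $1/32$ |
| segment 2 | $1/68$ | $1/17$ |
| arrival probability | $19/272$ | $49/1088$ |

Every pairwise probability equals $1/2$. This is clear within each of the two groups, and across the groups it is $\frac12(\frac45+\frac15)$. Hence all off-diagonal entries of $\tilde\rho$ equal $1/19$, and $\omega=15/19$. On the other hand, $\lambda(\bar S)=49/68$ and $C=272/253$ is admissible, so

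$$
C\lambda(\bar S)=\frac{196}{253}<\frac{15}{19}=\omega\,.
$$

With the missing factor restored, the argument of [3] yields $1-C\lambda(\bar S)/\sigma^2$ in place of $1-C\lambda(\bar S)$ in the denominator of $\psi_2$. Theorem III.2 shows that the bound claimed in [3] holds without this loss.
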